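\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}

\title{RareKV: Locally Differentially Private Key-Value Data Collection\\ with Near-Optimal Utility for Every Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Protocols for key-value data under local differential privacy (LDP) estimate the frequency of each key and the mean of its values. The first such protocol was iterative. PCKV removed the iterations, and later work showed that one round attains the best worst-case rate. We show that one round loses polynomial factors when key popularity is skewed, and we determine what each further round is worth. We describe a population by its length profile $L(t)$, which bounds how many keys of frequency at most $t$ a user holds. For every profile, every key frequency and every number of rounds $r$, we find the minimax error of frequency and mean estimation, up to a factor of $1+\epsilon$ times a polylogarithm in the number of users. The effect of $r$ rounds is to replace the padding length $\ell$ by the $r$-th term of an explicit scalar recursion. One protocol, RareKV, attains this error for all keys at once. It needs neither the profile nor a padding length, and each user speaks once. The lower bound holds even if every user speaks in every round. As consequences, each additional round improves the exponent of the sample complexity under Zipf-like popularity, and the worst-case price of a limit of $r$ rounds is a factor $\tilde\Theta(\ell^{1/r})$ in users.
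\end{abstract}

\section{Introduction}

Differential privacy \cite{dwork} limits what a computation can reveal about one person. In its local form (LDP) \cite{klnrs,djw}, each user randomizes her own data, so the server need not be trusted. Frequency estimation in this model is well understood when a user holds one item \cite{rappor,wang17}. In key-value data, a user holds many keys with a number attached to each, and the server wants the frequency and the mean value of every key.

As a motivating example, take the movie ratings of \cite{pckv}, and suppose the server wants the average rating of a little-known film. A user who saw it has rated hundreds of other films, most of them blockbusters. Her private report carries little information, and the blockbusters use up nearly all of it. If the server knew the blockbusters, it could ask users to leave them out. It could then find the next tier of films, leave those out too, and continue. Each step takes a round of communication. How much accuracy does each round buy, and could a cleverer protocol get the same accuracy in fewer rounds?

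The number of rounds has been a concern since the first work on this problem. PrivKVM \cite{privkv} queries the users repeatedly to remove a bias from its mean estimates. Gu et al.\ \cite{pckv} showed with PCKV that one round gives consistent and more accurate estimates. They pad each record to a length $\ell$ and leave the choice of $\ell$ open. Later one-round protocols reduced the frequency error with $n$ users to about $\sqrt{\ell/(n\epsilon^2)}$ for $\epsilon\le1$, and this is optimal over all populations with $\ell$ keys per user \cite{zhou,collision}. These worst-case results say little about the example above, in which a few keys are far more popular than the rest.

In this paper, we answer the question for arbitrary skew. Let $L(t)$ bound the number of keys of frequency at most $t$ in a record, and let $\ell=L(1)$. Put $\nu=e^\epsilon/(e^\epsilon-1)^2$. For a key of frequency $f$, define
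\[
\ell_1=\ell,\qquad \ell_{j+1}=L\Big(f+\sqrt{(\nu+f)\ell_j/n}+\ell_j/n\Big).
\]
We prove that with $r$ rounds the optimal frequency error is
\[
\delta_r=\min\Big\{f,\ \sqrt{(\nu+f)\,\ell_r/n}\Big\},
\]
and the optimal mean error is $\delta_r/f$. These statements hold up to constants and a rescaling of $n$ by $1+\epsilon$ times a polylogarithm.

Our contributions are the following.

(1) We propose RareKV, in which each user reports those of her keys that currently look rarest. It attains the error $\delta_r$ for all keys simultaneously, under arbitrary correlations among keys and values, without knowing $L$ (Theorem~\ref{thm:upper}). The padding length is selected after collection, separately for each key (Lemma~\ref{lem:select}).

(2) We prove a matching lower bound for every profile and every $r$ (Theorem~\ref{thm:lower}). It covers fully interactive protocols, which may query the same user repeatedly and correlate her answers in any way. This is the main technical result. It also gives the minimax total squared error (Theorem~\ref{thm:mse}).

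(3) We obtain an infinite hierarchy of rounds (Theorem~\ref{thm:power}). Suppose $L(t)\approx\ell t^\gamma$ with $0<\gamma\le2$, and $\epsilon\le 1$. Zipf's law with exponent $a>1$ gives $\gamma=1-1/a$. Estimating the means of all keys of frequency at least $\tau\ge\ell^{-1/\gamma}$ to constant accuracy then takes
\[
\tilde\Theta\big(\ell\,\tau^{-\alpha_r}/\epsilon^2\big)\ \text{users},\qquad \alpha_r=\frac{2}{1+\gamma/2+\dots+(\gamma/2)^{r-1}} .
\]
For $\gamma<2$, coming within polylogarithmic factors of unlimited interaction takes $\Theta(\log\log(1/\tau))$ rounds. Over all profiles, the largest price of a limit of $r$ rounds is a factor $\tilde\Theta(\ell^{1/r})$.

\section{Related Work}

For users with many items, LDPMiner \cite{qin} and the Padding-and-Sampling protocols of \cite{wang18} use an early phase to discard infrequent items and then refine the frequent ones. PCKV \cite{pckv} adapts Padding-and-Sampling to key-value pairs. Zhou et al.\ \cite{zhou} and Wang et al.\ \cite{collision} give one-round protocols with matching worst-case lower bounds for sparse vectors. We use the Collision mechanism of \cite{collision} as our randomizer. Zhao et al.\ \cite{zhao} add robustness to poisoning, and note that the choice of length for unequal records remains unanalyzed.

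The idea of removing items that are already known to be popular is not ours. Chadha et al.\ \cite{chadha} found experimentally that a second run with such a deny list improves private heavy hitter detection, and DP-SIPS \cite{sips} iterates the idea for partition selection in the central model. We give a form of it that needs no thresholds, compute its error, and prove that no protocol does substantially better.

Interaction is known to help under LDP for masked parity \cite{klnrs} and for hypothesis selection \cite{gopi,pour}. Joseph et al.\ \cite{jmnr,jmr} separate sequential from full interaction, and use pointer chasing to separate $r$ from $r+1$ sequential rounds. The closest result for estimation is by Acharya et al.\ \cite{acst}. They separate one round from unrestricted interaction, by a logarithmic factor for sparse means and by a polynomial factor for block-sparse means. We know of no earlier result that gives the error of set-valued or key-value estimation as a function of the number of rounds.

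Our lower bound uses two standard tools of information complexity: the product form of transcript probabilities together with Hellinger distance, and the superadditivity of information over independent coordinates \cite{bjks,jayram,braverman,dr}. Its induction over rounds is related to round elimination for bandits with limited adaptivity \cite{agarwal,tao}. There each sample concerns a single arm. Here a message may be any private function of a whole record, so we must first define how much a round spends on one key.

\section{Preliminaries}

\subsection{Local Differential Privacy}

An \emph{$r$-round protocol} starts by drawing public coins. In round $j$, each user $u$ sends a message $\xi$ from a countable set with probability $Q_{u,j}(\xi\mid S_u)$, where $S_u$ is her record. The kernel $Q_{u,j}$ may depend on the public coins and on all messages of earlier rounds. Given these and the records, the messages of a round are independent. Silence counts as a message. The output is a function of the coins and the messages. Users who keep private state between rounds are covered, by conditioning on their earlier messages.

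For a given transcript, let $g_{u,j}(S)=\prod_{i\le j}Q_{u,i}(\xi_{u,i}\mid S)$, where $\xi_{u,i}$ is the message of user $u$ in round $i$.

\begin{definition}[\textbf{Fully Interactive LDP} \cite{jmnr}]
A protocol satisfies $\epsilon$-LDP if $g_{u,j}(S)\le e^\epsilon g_{u,j}(S')$ for all users $u$, rounds $j$, records $S,S'$ and possible transcripts.
\end{definition}

The definition constrains only a user's total leakage. It does not assume that her budget is split among rounds by sequential composition. Throughout, $\nu=e^\epsilon/(e^\epsilon-1)^2$, and $C$ denotes an absolute constant.

\subsection{Mechanisms under LDP}

\textbf{Collision Mechanism} \cite{collision}. The input is a set $X$ of at most $h$ items. Put
\[
q_h=\lceil h(e^\epsilon+1)\rceil,\qquad \Omega_h=q_h+h(e^\epsilon-1),\qquad b_h=\frac{e^\epsilon}{\Omega_h}-\frac1{q_h}.
\]
The public coins give the user her own uniformly random function $\chi$ from items to $q_h$ cells. She outputs a cell $Y$. Each cell of $\chi(X)$ has probability $e^\epsilon/\Omega_h$, and the other cells share the remaining probability equally. We need the following form of the analysis in \cite{collision}.

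\begin{lemma}[\textbf{Properties of Collision}]\label{lem:collision}
The mechanism satisfies $\epsilon$-LDP. If $X$ is independent of $\chi$ and contains item $i$ with probability $p$, then $\mu=\Pr(Y=\chi(i))$ satisfies
\[
\mu=1/q_h+b_hp,\qquad \mu/b_h^2\le54\,h(\nu+p).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:collision}. \end{proof}

\section{Key-Value Data Collection under LDP}

\subsection{Problem Statement}

\textbf{System Model.} A record $S$ is a set of pairs $\langle k,v\rangle$ with distinct keys $k\in\{1,\dots,d\}$ and values $v\in[-1,1]$. The records of $n$ users are drawn independently from an unknown population $P$. The frequency $f_k$ is the probability that $S$ contains key $k$. The mean $m_k$ is the expected value attached to $k$, given that $S$ contains $k$. Let $H_t(S)$ be the number of keys in $S$ whose frequency is at most $t$.

\begin{definition}[\textbf{Length Profile}]
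A length profile is a nondecreasing function $L:(0,\infty)\to[1,d]$ that equals a constant $\ell$ on $[1/4,\infty)$. The class $\mathcal P(L)$ consists of the populations with
\[
\E\big[2^{H_t(S)/L(t)}\big]\le2\quad\text{for all }t>0 .
\]
\end{definition}

The class contains every population in which $H_t(S)\le L(t)$ always holds. The usual assumption of at most $\ell$ keys per user thus corresponds to a constant profile. Since $2^z\le1+z$ on $[0,1]$, the class also contains every population with independent keys such that
\begin{equation}\label{eq:indep}
\sum_{k:\,f_k\le t}f_k\le L(t)\ln2\quad\text{for all }t>0 .
\end{equation}
In the other direction, Jensen's and Markov's inequalities show that each $P\in\mathcal P(L)$ satisfies
\begin{equation}\label{eq:tail}
\sum_{k:\,f_k\le t}f_k=\E H_t(S)\le L(t),\qquad \Pr(H_t(S)>h)\le2^{1-h/L(t)} .
\end{equation}

\textbf{Threat Model.} The adversary sees the public coins and all messages. Users follow the protocol. Privacy must hold for all records; the profile enters only the analysis of utility.

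\textbf{Objectives and Challenges.} We want the smallest error for $f_k$ and $m_k$ that an $r$-round $\epsilon$-LDP protocol can guarantee over $\mathcal P(L)$. There are three difficulties. \textbf{(1)} The best padding length is unknown, and it differs between keys and between rounds. \textbf{(2)} The server must rank keys by noisy estimates whose errors depend on the unknown frequencies. \textbf{(3)} A protocol may concentrate on a small part of the domain and learn a great deal about it early. A lower bound therefore has to follow an individual key, since a bound on the total information gathered would miss this.

\subsection{PCKV}

In PCKV \cite{pckv}, a user pads her record to length $\ell$, samples one pair, rounds its value to $\pm1$, and perturbs the key and the value jointly. The server divides the calibrated value sum by the calibrated frequency, which avoids the iterations of PrivKVM. For $\epsilon\le1$, the frequency error of PCKV-UE has order $\ell/(\epsilon\sqrt n)$. Replacing the sampling step by Collision improves this to $\sqrt\ell/(\epsilon\sqrt n)$.

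Two limitations remain after this improvement.

(1) The length $\ell$ is fixed before collection. A value that is too small causes bias, and one that is too large causes variance.

(2) A rare key suffers noise determined by the full record length, even if its holders have few other rare keys. The mean error is the frequency error divided by $f_k$, so rare keys are the ones that can least afford this.

\section{Proposed Framework and Mechanisms}

Let $\beta\in(0,1)$ be the allowed failure probability, and put
\[
G=\lceil\log_2(2d)\rceil,\qquad \rho=\min\{r,G\},\qquad \Lambda=\ln(4dn/\beta),\qquad B=\lfloor n/(\rho G)\rfloor .
\]
RareKV runs for $\rho$ rounds. It assigns a separate batch of $B$ users to each round and each of the $G$ lengths $h\in\{1,2,4,\dots,2^{G-1}\}$. An \emph{item} is a pair $\langle k,v\rangle$ with $v=\pm1$. The server keeps an estimate $\hat p_{k,v}$ for each item, initially $0$, and sets $\hat f_k=\min\{1,\hat p_{k,1}+\hat p_{k,-1}\}$. If $B=0$, it outputs zeros.

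\subsection{Selection and Perturbation}

At the start of a round, the server publishes the keys in increasing order of $\hat f_k$, with ties broken by index. A user assigned to this round and to length $h$ runs the following algorithm.

\medskip\noindent\textbf{Algorithm 1 (Rarest-First Report).}
\begin{enumerate}
\item Keep the $h$ pairs of $S$ whose keys come first in the published order, or all of $S$ if $|S|\le h$.
\item Round each kept value $v$ to $1$ with probability $(1+v)/2$, and to $-1$ otherwise.
\item Report the resulting set of items through Collision with length $h$.
\end{enumerate}

\textbf{Privacy Analysis.} Each user sends at most one message, of $O(\epsilon+\log (2d))$ bits. Its distribution is a mixture of Collision distributions with the same public parameters. Hence RareKV satisfies $\epsilon$-LDP by Lemma~\ref{lem:collision}.

\subsection{Aggregation and Estimation}

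\noindent\textbf{Algorithm 2 (Aggregation).}
\begin{enumerate}
\item At the end of a round, for each length $h$ and item $\langle k,v\rangle$, let $Z$ be the fraction of the batch with $Y=\chi(\langle k,v\rangle)$. Compute
\[
\tilde p_{k,v,h}=\frac{\big(\sqrt Z-\sqrt{\Lambda/B}\big)_+^2-1/q_h}{b_h}.
\]
\item Replace $\hat p_{k,v}$ by $\max\{\hat p_{k,v},\max_h\tilde p_{k,v,h}\}$.
\item After the last round, output $\hat f_k$ and $\hat m_k=(\hat p_{k,1}-\hat p_{k,-1})/(\hat p_{k,1}+\hat p_{k,-1})$, with $0/0=0$.
\end{enumerate}

Dropping pairs can only lower a count. Each $\tilde p_{k,v,h}$ is therefore a valid lower confidence bound whatever the length, and the server can keep the largest. This is a one-sided version of Lepski's method \cite{lepski}.

\begin{lemma}[\textbf{Selection of the Padding Length}]\label{lem:select}
Let $P$ be any population and let $B\ge1$. In a given round, let $\pi_{k,h}$ be the probability that a user holds $k$ and drops it at length $h$. With probability at least $1-\beta$, after every round and for every key,
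\[
0\le f_k-\hat f_k\le\min_h\Big\{\pi_{k,h}+60\sqrt{h(\nu+f_k)\Lambda/B}\Big\}.
\]
On the same event, $|\hat m_k-m_k|\le2(f_k-\hat f_k)/f_k$ whenever $f_k>0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:select}. \end{proof}

We now define the quantity that governs the error. For real $f,n>0$, let $\Gamma_f(y)=\sqrt{(\nu+f)y}+y$. The \emph{effective lengths} are
\begin{equation}\label{eq:rec}
\ell_1(f,n)=\ell,\qquad \ell_{j+1}(f,n)=L\big(f+\Gamma_f(\ell_j(f,n)/n)\big),
\end{equation}
and $\ell_\infty(f,n)=\sup\{h\ge1:h\le L(f+\Gamma_f(h/n))\}$. For $1\le j\le\infty$, put
\[
\delta_j(f,n)=\min\Big\{f,\ \sqrt{(\nu+f)\,\ell_j(f,n)/n}\Big\}.
\]

\begin{lemma}[\textbf{Properties of the Effective Length}]\label{lem:rec}
(i) We have $\ell_j\ge\ell_{j+1}\ge\ell_\infty\ge1$ and $\ell_\infty\le L(f+\Gamma_f(\ell_\infty/n))$. Each $\delta_j(f,n)$ is nondecreasing in $f$ and nonincreasing in $n$.

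(ii) If $\lambda\ge\ell^{1/r}$, then $\delta_r(f,\lambda n)\le\delta_\infty(f,n)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:rec}. \end{proof}

\begin{theorem}[\textbf{Estimation Error of RareKV}]\label{thm:upper}
Let $n_-=n/(C\rho\Lambda^3)$, with $C$ sufficiently large. For every profile $L$ and every $P\in\mathcal P(L)$, the following holds with probability at least $1-\beta$. All keys with $f_k=0$ have $\hat f_k=0$, and all other keys satisfy
\[
|\hat f_k-f_k|\le\delta_r(f_k,n_-),\qquad |\hat m_k-m_k|\le\frac{2\,\delta_r(f_k,n_-)}{f_k}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\textbf{Interpretation of Theorem~\ref{thm:upper}.} After $j$ rounds, a key of frequency $f$ can be preceded in the order only by keys of frequency at most $f+\Gamma_f(\ell_j/n_-)$. A user holds about $\ell_{j+1}$ such keys. In the next round the key competes only with these, which gives the recursion \eqref{eq:rec}.

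\subsection{Optimality for Every Number of Rounds}

The next theorem applies to all protocols, including those designed with knowledge of $L$ and $f$.

\begin{theorem}[\textbf{Lower Bound for $r$ Rounds}]\label{thm:lower}
Let $L$ be any profile, $0<f\le1/4$ and $d\ge\ell/f$. Put
\[
n_+=2^{27}(1+\epsilon)\rho^4n,\qquad \delta=\delta_r(f,n_+).
\]
For every $r$-round $\epsilon$-LDP protocol with $n$ users, each of the following holds for some $P\in\mathcal P(L)$.

(i) Some key with $f_k=f$ has $\Pr\big(|\hat m_k-m_k|\ge\delta/(2f)\big)\ge1/3$.

(ii) Some key with $f\le f_k\le2f$ has $\Pr\big(|\hat f_k-f_k|\ge\delta/2\big)\ge1/3$.

(iii) $\E\sum_k(\hat f_k-f_k)^2\ge L(f)\,\delta^2/(576f)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\textbf{Interpretation of Theorem~\ref{thm:lower}.} The two theorems involve the same function $\delta_r$, and $n_+/n_-=O((1+\epsilon)\rho^5\Lambda^3)$. Since $\rho\le\lceil\log_2(2d)\rceil$, this ratio is polylogarithmic uniformly in $r$ whenever $\epsilon$ is at most polylogarithmic.

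The proof hides a target key among $r$ tiers of decoys, where a user holds about $\ell_j/r$ keys of tier $j$. We define the \emph{attention} that a round pays to a key, a quantity fixed before the round starts. Privacy limits the total attention, so a typical key of tier $j$ receives an amount inversely proportional to $\ell_j$. Suppose the target has received no more than this through round $j$. Then the transcript so far would look almost the same if the target belonged to tier $j+1$. Round $j+1$ must therefore treat it like a typical key of that tier, and the induction continues.

The same recursion determines the mean square error, which is the metric used in \cite{pckv}. Define
\[
R_r(n)=\sup_{0<f\le1/4}\frac{L(f)}{f}\,\delta_r(f,n)^2 .
\]

\begin{theorem}[\textbf{Total Squared Error}]\label{thm:mse}
On the event of Theorem~\ref{thm:upper}, RareKV has
\[
\sum_k(\hat f_k-f_k)^2\le C\ln(2n)\,R_r(n_-).
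\]
With $\beta=1/(2dn)$, the same bound holds in expectation. If $d\ge\ell n_+$, then every $r$-round $\epsilon$-LDP protocol has
\[
\sup_{P\in\mathcal P(L)}\E\sum_k(\hat f_k-f_k)^2\ge R_r(n_+)/576 .
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:mse}. \end{proof}

\section{Evaluation}

Our evaluation is analytical. For a constant profile, $\ell_r=\ell$ for all $r$, so interaction gains at most the slack between our bounds. This agrees with the worst-case optimality of one-round protocols \cite{zhou,collision}. Skewed profiles behave differently.

\subsection{Power-Law Data}

Consider the profiles
\begin{equation}\label{eq:power}
L(t)=\max\big\{1,\ \ell\min\{1,4t\}^\gamma\big\},\qquad 0<\gamma\le2 .
\end{equation}
They cover Zipf's law. Suppose keys are independent and $f_k=\min\{1,(k_0/k)^a\}$, with $a>1$ and $k_0\ge1$. For $t<1$, the sum in \eqref{eq:indep} is at most $t+k_0t^{1-1/a}/(a-1)$. So the population lies in $\mathcal P(L)$ with $\gamma=1-1/a$ and $\ell=O_a(k_0)$.

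\begin{theorem}[\textbf{Hierarchy of Rounds}]\label{thm:power}
Let $L$ be as in \eqref{eq:power}. Assume $\epsilon\le1$, $0<\tau\le1/4$, $\ell\tau^\gamma\ge1$ and $d\ge\ell/\tau$. Put
\[
\alpha_r=\frac{2}{\sum_{i=0}^{r-1}(\gamma/2)^i},\qquad n_r^*=\frac{\ell\,\tau^{-\alpha_r}}{\epsilon^2}.
\]

(i) If $n_-\ge2^{13}n_r^*$, then with probability at least $1-\beta$, RareKV has $|\hat m_k-m_k|\le1/4$ and $|\hat f_k-f_k|\le f_k/8$ for all keys with $f_k\ge\tau$. If also $\gamma\le1/2$, its total squared error on this event is $O(\ell\tau^{1+\gamma}\ln(2n))$.

(ii) If $n_+\le n_r^*/2$, then every $r$-round $\epsilon$-LDP protocol has, for some $P\in\mathcal P(L)$, mean error at least $1/2$ with probability at least $1/3$ on a key of frequency $\tau$. Its worst-case expected total squared error is at least $\ell\tau^{1+\gamma}/576$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:power}. \end{proof}

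Thus $\tilde\Theta(n_r^*)$ users are necessary and sufficient. Table~\ref{tab} lists some exponents. The one-round protocols of \cite{zhou,collision,zhao} correspond to the column $r=1$. Each $\alpha_{r+1}$ is strictly smaller than $\alpha_r$, so no fixed number of rounds is optimal. For $\gamma\le1/2$, this holds even for estimating a histogram in squared error.

\begin{table}[h]
\centering
\caption{The exponent $\alpha_r$ in the sample complexity $\tilde\Theta(\ell\tau^{-\alpha_r}/\epsilon^2)$.}\label{tab}
\begin{tabular}{|l|cccc|}
\hline
Profile & $r=1$ & $r=2$ & $r=3$ & $r\to\infty$\\
\hline
$\gamma=1/3$ (Zipf, $a=3/2$) & $2$ & $12/7$ & $72/43$ & $5/3$\\
$\gamma=1/2$ (Zipf, $a=2$) & $2$ & $8/5$ & $32/21$ & $3/2$\\
$\gamma=1$ & $2$ & $4/3$ & $8/7$ & $1$\\
$\gamma=2$ & $2$ & $1$ & $2/3$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{The Price of Limited Interaction}

\textbf{Worst Case over Profiles.} Let $\epsilon\le1$. By Lemma~\ref{lem:rec}(ii), for every profile, $r$ rounds of RareKV with $\tilde O(\ell^{1/r}n)$ users reach the error that Theorem~\ref{thm:lower} proves unavoidable for $n$ users and any number of rounds. This factor is tight. Take $\gamma=2$ and $\ell=\tau^{-2}$ in Theorem~\ref{thm:power}. Then $r$ rounds need $\tilde\Theta(\ell^{1+1/r}/\epsilon^2)$ users, whereas $G$ rounds need $\tilde\Theta(\ell/\epsilon^2)$.

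\textbf{Number of Rounds Needed.} Fix $\gamma$ and $\epsilon\le1$, and let $\tau\to0$ with $\ell$ and $d$ polynomial in $1/\tau$. By Theorem~\ref{thm:power}, $r$ rounds are within a polylogarithmic factor of unlimited interaction exactly when
\[
\big(\alpha_r-(2-\gamma)\big)\log(1/\tau)=O(\log\log(1/\tau)).
\]
For $\gamma<2$, we have $\alpha_r-(2-\gamma)=\Theta((\gamma/2)^r)$, so the required number of rounds is
\[
(1+o(1))\,\frac{\log\log(1/\tau)}{\log(2/\gamma)} .
\]
For $\gamma=2$, we have $\alpha_r=2/r$, and the required number is $\Theta(\log(1/\tau)/\log\log(1/\tau))$.

\section{Conclusion}

PCKV showed that rounds are not needed to remove the bias of key-value estimates. We have shown that on skewed data they are needed to shorten the effective padding length, and that the recursion \eqref{eq:rec} describes how fast any protocol can shorten it. Reporting the rarest keys first achieves this speed without tuning.

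Our bounds leave a factor $O((1+\epsilon)\rho^5\Lambda^3)$ in the number of users. We have not optimized the constants or run experiments. Closing this factor, and finding the corresponding recursion for the shuffle model, remain open.

\appendix

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}
\begin{proof}
Omit the subscript $h$, and let $c=|\chi(X)|\le h$. A cell outside $\chi(X)$ has probability
\[
\frac{\Omega-ce^\epsilon}{(q-c)\Omega}=\frac1\Omega\Big(1+\frac{(h-c)(e^\epsilon-1)}{q-c}\Big).
\]
So all output probabilities lie in $[1/\Omega,e^\epsilon/\Omega]$, which proves privacy. If $i\in X$, then $Y=\chi(i)$ with probability $e^\epsilon/\Omega$. If $i\notin X$, then $\chi(i)$ is uniform and independent of $Y$. Hence $\mu=1/q+bp$.

Since $2h\le q\le3he^\epsilon$ and $\Omega\le2q$,
\[
b=\frac{(e^\epsilon-1)(q-h)}{q\Omega}\ge\frac{e^\epsilon-1}{4q}.
\]
Also $e^\epsilon/(e^\epsilon-1)\le1+\sqrt\nu$ and $p\sqrt\nu\le(p+\nu)/2$. Therefore
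\[
\frac\mu{b^2}=\frac1{qb^2}+\frac pb\le48h\nu+12hp(1+\sqrt\nu)\le54h(\nu+p).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:select}}\label{app:select}
\begin{proof}
Let $p_{k,v}=f_k(1+vm_k)/2$, or $0$ if $f_k=0$. This is the probability that the full record contains $\langle k,v\rangle$ after rounding. Fix a round, a length $h$ and the earlier transcript. Let $p_{k,v,h}$ be the probability that the input to Collision contains $\langle k,v\rangle$. Then $p_{k,v,h}\le p_{k,v}$ and $\sum_vp_{k,v,h}=f_k-\pi_{k,h}$.

The batch consists of fresh users, so $Z$ is an average of $B$ independent Bernoulli variables with mean $\mu=1/q_h+b_hp_{k,v,h}$. Put $\sigma=\sqrt{\Lambda/B}$. The Chernoff bound and the inequality $\KL(z\|\mu)\ge(\sqrt z-\sqrt\mu)^2$ for Bernoulli laws give
\[
\Pr\big(|\sqrt Z-\sqrt\mu|>\sigma\big)\le2e^{-\Lambda},
\]
as in \cite{okamoto}. There are at most $n$ batches and $2d$ items. So with probability at least $1-\beta$, all these deviations are at most $\sigma$. On this event,
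\[
\mu-4\sigma\sqrt\mu\le(\sqrt\mu-2\sigma)_+^2\le(\sqrt Z-\sigma)_+^2\le\mu .
\]
By Lemma~\ref{lem:collision} and $4\sqrt{54}<30$,
\[
p_{k,v,h}-30\sigma\sqrt{h(\nu+f_k)}\le\tilde p_{k,v,h}\le p_{k,v}.
\]
Hence $0\le\hat p_{k,v}\le p_{k,v}$ at all times, and summing over $v$ proves the frequency bound.

For the mean, put $\Delta_v=p_{k,v}-\hat p_{k,v}\ge0$. Then
\[
f_k(m_k-\hat m_k)=(\Delta_1-\Delta_{-1})-\hat m_k(\Delta_1+\Delta_{-1}).
\]
Since $|\hat m_k|\le1$, the right side has absolute value at most $2(\Delta_1+\Delta_{-1})=2(f_k-\hat f_k)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}
\begin{proof}
(i) The map $F(h)=L(f+\Gamma_f(h/n))$ takes values in $[1,\ell]$. It is nondecreasing in $h$ and $f$, and nonincreasing in $n$. Thus $\ell_2\le\ell_1$, and by induction the sequence is nonincreasing. The set defining $\ell_\infty$ contains $1$, and each of its elements satisfies $h\le F(h)\le F(\ell_\infty)$. So $\ell_\infty\le F(\ell_\infty)\le\ell$, and by induction $\ell_\infty\le\ell_j$. The claims about $f$ and $n$ follow from those for $F$.

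(ii) Put $y_j=\ell_j(f,\lambda n)/(\lambda n)$ and $y_\infty=\ell_\infty(f,n)/n$. It suffices to show $y_r\le y_\infty$. If this fails, then $ny_j>\ell_\infty(f,n)$ for all $j\le r$. The definition of $\ell_\infty$ gives $L(f+\Gamma_f(y_j))<ny_j$, that is, $y_{j+1}<y_j/\lambda$. Hence $y_r\le\ell/(\lambda^rn)\le1/n\le y_\infty$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
If $B=0$, then $n_-<1$ and $\delta_r(f,n_-)=f$ for $f\le1$, so the zero output suffices. Otherwise, work on the event of Lemma~\ref{lem:select}. Put $n_0=2n_-$, and let $\hat f_k^{(j)}$ be the estimate after round $j$.

\textbf{Step 1. One round.} Suppose that in round $j$, key $k$ and all keys before it in the order have frequency at most $s$. We claim that
\begin{equation}\label{eq:one}
f_k-\hat f_k^{(j)}\le\sqrt{(\nu+f_k)L(s)/n_0}.
\end{equation}
Take the smallest available length $h\ge L(s)\log_2(2n)$, or the largest length if there is none. In both cases $h\le2L(s)\log_2(2n)$. A user drops $k$ only if $H_s(S)>h$. This has probability at most $1/n$ in the first case, by \eqref{eq:tail}. It is impossible in the second case, since $h\ge d$. So $\pi_{k,h}\le\min\{f_k,1/n\}\le\sqrt{f_k/n}$. Now \eqref{eq:one} follows from Lemma~\ref{lem:select}, because $B\ge n/(2\rho G)$ and both $G$ and $\log_2(2n)$ are $O(\Lambda)$.

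\textbf{Step 2. Induction.} Fix $t>0$ and put $y_j=\ell_j(t,n_0)/n_0$. We show that for all $j\le\rho$ and all keys $k$,
\begin{equation}\label{eq:ind}
\hat f_k^{(j)}\le t\quad\Longrightarrow\quad f_k-\hat f_k^{(j)}\le\sqrt{(\nu+f_k)y_j}.
\end{equation}
For $j=1$, use \eqref{eq:one} with $s=1$. Assume \eqref{eq:ind} for some $j<\rho$. If $\hat f_k^{(j)}\le t$, then $\Delta=f_k-\hat f_k^{(j)}$ satisfies $\Delta^2\le(\nu+t+\Delta)y_j$. This implies $\Delta\le\Gamma_t(y_j)$. So every key with $\hat f^{(j)}_k\le t$ has frequency at most $s=t+\Gamma_t(y_j)$.

Now suppose $\hat f_k^{(j+1)}\le t$. Estimates never decrease, so $\hat f_k^{(j)}\le t$. The same holds for every key before $k$ in the order of round $j+1$. Thus \eqref{eq:one} applies with this $s$. Since $L(s)=\ell_{j+1}(t,n_0)$, the induction is complete.

\textbf{Step 3. Conclusion.} Take $t=f_k$. As $0\le\hat f_k\le f_k$, we get $f_k-\hat f_k\le\delta_\rho(f_k,n_0)$. If $\rho=r$, this is at most $\delta_r(f_k,n_-)$. Otherwise $\rho=G$ and $\ell^{1/\rho}\le2$, so Lemma~\ref{lem:rec} gives
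\[
\delta_\rho(f_k,2n_-)\le\delta_\infty(f_k,n_-)\le\delta_r(f_k,n_-).
\]
The bound for the mean follows from Lemma~\ref{lem:select}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the protocol, and put $\iota=\min\{\epsilon,1/\nu\}$.

\medskip\noindent\textbf{Step 1. A hidden target key.}
We use populations with independent keys and values $\pm1$. In a record, a key has one of three states: absent ($0$), present with value $1$ ($+$), or present with value $-1$ ($-$). Write a law on the states as $x=(x_0,x_+,x_-)$, and put $x(s)=(1-s,s/2,s/2)$.

A \emph{background} is a list of at most $d-1$ frequencies in $(0,1/2]$. Let $N(s)$ be the number of entries equal to $s$. Assign the entries and one additional \emph{target} to distinct keys, uniformly at random. A key assigned the entry $s$ has law $x(s)$, the target has law $x$, and all other keys are absent. Let $\PP_x$ be the joint law of the assignment, the public coins and the messages, and let $\E_x$ be its expectation. Let $\F_j$ be generated by the assignment, the coins and the messages of rounds $1,\dots,j$. The protocol itself does not see the assignment. On $\F_0$, all the laws $\PP_x$ agree.

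Let $a^z_{u,j}$ be the average of $g_{u,j}(S)$ over the states of the background keys, with the target held in state $z$. Write $a_{u,j}$ for the vector of these three numbers, so that $a_{u,0}=(1,1,1)$. For any such vector, put $a^x=\sum_zx_za^z$.

Given $\F_0$, the messages of the first $j$ rounds have probability $\prod_ua^x_{u,j}$ under $\PP_x$. By privacy, on every possible transcript the three coordinates of $a_{u,j}$ are positive and within a factor $e^\epsilon$ of each other. In particular, all $\PP_x$ have the same null sets. Write $a_{u,j}(\xi)$ for the value of $a_{u,j}$ when user $u$ sends $\xi$ in round $j$. Then $\sum_\xi a_{u,j}(\xi)=a_{u,j-1}$, and given $\F_{j-1}$ she sends $\xi$ with probability $a^x_{u,j}(\xi)/a^x_{u,j-1}$.

\medskip\noindent\textbf{Step 2. Attention.}
Define
\[
\varphi(a)=\big(\sqrt{a^+}-\sqrt{a^0}\big)^2+\big(\sqrt{a^-}-\sqrt{a^0}\big)^2 .
\]
This function is continuous, convex and homogeneous of degree one, hence subadditive. Therefore
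\[
\psi_{u,j}=\sum_\xi\varphi(a_{u,j}(\xi))-\varphi(a_{u,j-1})\ge0 .
\]
The number $\psi_{u,j}$ is $\F_{j-1}$-measurable and does not depend on $x$. The \emph{attention} paid to the target in round $j$ is the $\F_{j-1}$-measurable quantity
\[
I_j^x=\sum_u\frac{\psi_{u,j}}{a^x_{u,j-1}} .
\]
By Step 1, $\sum_u\varphi(a_{u,j})/a^x_{u,j}-\sum_{i\le j}I_i^x$ is a bounded $\PP_x$-martingale that starts at $0$. So every stopping time $T\le r$ satisfies
\begin{equation}\label{eq:mart}
\E_x\sum_u\frac{\varphi(a_{u,T})}{a^x_{u,T}}=\E_x\sum_{j\le T}I^x_j .
\end{equation}

\begin{lemma}[\textbf{Identical Keys Share the Attention}]\label{lem:share}
For $0<s\le1/2$,
\[
\E_{x(s)}\sum_{j\le r}I_j^{x(s)}\le\frac{8n\iota}{s\,(N(s)+1)} .
\]
\end{lemma}
\begin{proof}
Fix the population $P$, the coins, the full transcript and a user $u$. Let $P'$ have density $W=g_{u,r}/\E_Pg_{u,r}$ with respect to $P$. This density has mean $1$ and lies in $[e^{-\epsilon},e^\epsilon]$. Hence $\KL(P'\|P)\le\epsilon$, and also
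\[
\KL(P'\|P)\le\mathrm{Var}_P(W)\le(e^\epsilon-1)(1-e^{-\epsilon})=1/\nu .
\]
For each of the $N(s)+1$ keys $k$ with law $x(s)$, let $W_k^z$ be the mean of $W$ given that $k$ has state $z$. Under $P'$, this state has probability $x(s)_zW_k^z$.

Since $P$ is a product measure, $\KL(P'\|P)$ is at least the sum of the divergences of the marginals. We also have $\KL(p'\|p)\ge\sum_z(\sqrt{p'_z}-\sqrt{p_z})^2$ for any two laws, $x(s)_z\ge s/2$, and $\varphi(W_k)\le4\sum_z(\sqrt{W_k^z}-1)^2$. Together these give
\[
\iota\ge\sum_k\sum_zx(s)_z\big(\sqrt{W_k^z}-1\big)^2\ge\frac s8\sum_k\varphi(W_k).
\]
When $k$ is the target, $\varphi(W_k)=\varphi(a_{u,r})/a^{x(s)}_{u,r}$. The transcript depends on the assignment only through $P$. So, given $P$, the coins and the transcript, the target is uniform among these $N(s)+1$ keys. Average over the target, sum over $u$, and apply \eqref{eq:mart} with $T=r$.
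\end{proof}

\medskip\noindent\textbf{Step 3. Little attention implies indistinguishability.}
Call two laws $x,x'$ \emph{$\kappa$-close} if
\[
\big(\sqrt{a^x}-\sqrt{a^{x'}}\big)^2\le\kappa\,\varphi(a)
\]
for every positive vector $a$ whose coordinates are within a factor $e^\epsilon$ of each other. Put $\kappa(y)=48(1+\epsilon)y/\iota$.

\begin{lemma}[\textbf{Close Laws}]\label{lem:close}
Let $0\le D\le\Gamma_f(y)$. If $f+D\le1/2$, then $x(f)$ is $\kappa(y)$-close to $x(f+D)$. If $D\le f$, then $x(f)$ is $\kappa(y)$-close to $\big(1-f,\frac{f+D}2,\frac{f-D}2\big)$.
\end{lemma}
\begin{proof}
Let $x=x(f)$, let $x'$ be the other law, and let $A=\max_za^z$. In both cases,
\[
|a^x-a^{x'}|\le\tfrac D2\big(|a^+-a^0|+|a^--a^0|\big)\le D\sqrt{2A\varphi(a)} .
\]
In the first case, $a^x\ge e^{-\epsilon}A$ and $a^{x'}\ge(f+D)A/2$. In the second, $a^{x'}\ge e^{-\epsilon}A$ and $a^x\ge fA/2\ge(f+D)A/4$. Hence
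\[
\big(\sqrt{a^x}-\sqrt{a^{x'}}\big)^2\le\frac{(a^x-a^{x'})^2}{a^x+a^{x'}}\le\frac{8D^2}{e^{-\epsilon}+f+D}\,\varphi(a).
\]
For $\epsilon\le1$ we have $\iota\nu\le1\le3e^{-\epsilon}$. For $\epsilon\ge1$ we have $\iota\nu\le\epsilon e^{-\epsilon}/(1-e^{-1})^2\le3\epsilon e^{-\epsilon}$. Since $\iota\le\epsilon$, it follows that
\[
\iota(\nu+f+D)\le3(1+\epsilon)(e^{-\epsilon}+f+D).
\]
Finally, $\Gamma=\Gamma_f(y)$ satisfies $\Gamma^2\le(\nu+f)y+2y\Gamma$. The function $D^2/(\nu+f+D)$ is increasing in $D$, so it is at most $2y$ for $D\le\Gamma$. Combining these bounds proves the lemma.
\end{proof}

\begin{lemma}[\textbf{Stopped Transcripts}]\label{lem:stop}
Let $x,x'$ be $\kappa$-close. Let $T\le r$ be a stopping time such that $\sum_{j\le T}I_j^x\le K$ always holds, where $K$ is a constant. Then:

(a) For $E\in\F_T$, we have $|\PP_x(E)-\PP_{x'}(E)|\le\sqrt{2\kappa K}$ and $\PP_x(E)\le2\PP_{x'}(E)+4\kappa K$.

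(b) $\PP_x\big(a^{x'}_{u,T}>4a^x_{u,T}\text{ for some }u\big)\le\kappa K$.

(c) On $\F_r$, the total variation distance satisfies $\mathrm{TV}(\PP_x,\PP_{x'})\le\PP_x(T<r)+\sqrt{2\kappa K}$.
\end{lemma}
\begin{proof}
(a) Let $\bar x=(x+x')/2$, and write $a_u=a_{u,T}$. On $\F_T$, the density of $\PP_x$ with respect to $\PP_{\bar x}$ is $\prod_ua_u^x/a_u^{\bar x}$, and likewise for $x'$. The Hellinger affinity of $\PP_x$ and $\PP_{x'}$ on $\F_T$ is therefore
\[
\E_{\bar x}\prod_u\frac{\sqrt{a_u^xa_u^{x'}}}{a_u^{\bar x}}
=\E_{\bar x}\prod_u\bigg(1-\frac{(\sqrt{a_u^x}-\sqrt{a_u^{x'}})^2}{2a_u^{\bar x}}\bigg)
\ge1-\frac\kappa2\,\E_{\bar x}\sum_{j\le T}I_j^{\bar x}.
\]
Here we used that the factors lie in $[0,1]$, then closeness, then \eqref{eq:mart}. Since $a^{\bar x}\ge a^x/2$, we have $I_j^{\bar x}\le2I_j^x$. So the affinity is at least $1-\kappa K$, which means that
\[
\int\big(\sqrt{d\PP_x}-\sqrt{d\PP_{x'}}\big)^2\le2\kappa K\quad\text{on }\F_T .
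\]
The square root of this integral bounds both $|\PP_x(E)-\PP_{x'}(E)|$ and $|\sqrt{\PP_x(E)}-\sqrt{\PP_{x'}(E)}|$. This proves (a).

(b) On the event in question, $\sum_u(\sqrt{a_u^{x'}}-\sqrt{a_u^x})^2/a_u^x\ge1$. By closeness and \eqref{eq:mart}, this sum has $\PP_x$-expectation at most $\kappa K$.

(c) For $E\in\F_r$, apply (a) to $E\cap\{T=r\}\in\F_T$. This gives $\PP_x(E)\le\PP_x(T<r)+\PP_{x'}(E)+\sqrt{2\kappa K}$.
\end{proof}

\medskip\noindent\textbf{Step 4. The hard populations.}
Recall that $\delta=\delta_r(f,n_+)\le f$. The target will have law $x(f)$ or one of the two \emph{alternatives}
\[
x(f+\delta),\qquad x^*=\Big(1-f,\ \frac{f+\delta}2,\ \frac{f-\delta}2\Big).
\]
The background contains decoys, chosen as follows.

\textbf{Case 1: $r\le G$.} Write $\ell_j=\ell_j(f,n_+)$. Put $s_1=1/4$ and $s_{j+1}=\min\{1/4,\,f+\Gamma_f(\ell_j/n_+)\}$. Then $s_j\ge f$ and $L(s_j)=\ell_j$. For each $j\le r$, include $\lfloor\ell_j/(8rs_j)\rfloor$ decoys of frequency $s_j$.

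\textbf{Case 2: $r>G$.} Put $n'=n_+/2$, $\ell_\infty=\ell_\infty(f,n')$ and $s=\min\{1/4,\,f+\Gamma_f(\ell_\infty/n')\}$. Then $s\ge f$, and $L(s)\ge\ell_\infty$ by Lemma~\ref{lem:rec}(i). Include $\lfloor\ell_\infty/(8s)\rfloor$ decoys of frequency $s$.

In both cases, also include $M=\lfloor L(f)/(48f)\rfloor$ keys of frequency $f$ and $M$ keys of frequency $f+\delta$. These are needed only for part (iii).

The number of keys used, including the target, is at most $\ell/(8f)+\ell/(24f)+1\le\ell/f\le d$. In the sum \eqref{eq:indep}, the decoys contribute at most $L(t)/8$, the $2M$ further keys at most $L(t)/16$, and the target at most $1/2\le L(t)/2$. Since $11/16<\ln2$, all three target laws give populations in $\mathcal P(L)$, for every assignment. We now show that both alternatives $x'$ satisfy
\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_{x(f)},\PP_{x'})\le1/3 .
\end{equation}

\medskip\noindent\textbf{Step 5. Proof of \eqref{eq:tv} in Case 1.}
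Here $\rho=r$. Write $x=x(f)$ and put
\[
K_j=2^{13}r^2n\iota/\ell_j .
\]
These numbers are nondecreasing in $j$. For every $j$,
\begin{equation}\label{eq:eta}
\kappa(\ell_j/n_+)\cdot rK_j=\frac{48\cdot2^{13}(1+\epsilon)r^3n}{n_+}\le\eta,\qquad\text{where }\eta=\frac1{80r}.
\end{equation}
Let $T$ be the largest $j\in\{0,\dots,r\}$ such that $I_i^x\le K_i$ for all $1\le i\le j$. It is a stopping time, because $I^x_{j+1}$ is $\F_j$-measurable.

Fix $0\le j<r$. We bound $\PP_x(T=j)$ by comparing the target with a decoy of the next tier, whose law is $\tilde x=x(s_{j+1})$. Define
\[
E_j=\big\{T=j,\ I^{\tilde x}_{j+1}>K_{j+1}/4\big\},\qquad
E'_j=\big\{T=j,\ a^{\tilde x}_{u,j}>4a^x_{u,j}\text{ for some }u\big\}.
\]
Both events belong to $\F_{\min\{T,j\}}$. If $T=j$ and $E'_j$ does not occur, then $I_{j+1}^{\tilde x}\ge I^x_{j+1}/4>K_{j+1}/4$. Thus $\{T=j\}=E_j\cup E_j'$.

By construction, $s_{j+1}(N(s_{j+1})+1)\ge\ell_{j+1}/(8r)$. Lemma~\ref{lem:share} and Markov's inequality give
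\[
\PP_{\tilde x}(E_j)\le\frac4{K_{j+1}}\cdot\frac{64\,rn\iota}{\ell_{j+1}}=\frac1{32r}.
\]
Next we claim that
\[
\PP_x(E_j)\le2\PP_{\tilde x}(E_j)+4\eta,\qquad \PP_x(E_j')\le\eta .
\]
For $j=0$, this holds because the two laws agree on $\F_0$ and $E_0'$ is empty. For $j\ge1$, we have $0\le s_{j+1}-f\le\Gamma_f(\ell_j/n_+)$, so $x$ and $\tilde x$ are $\kappa(\ell_j/n_+)$-close by Lemma~\ref{lem:close}. The sum of the $I_i^x$ up to time $\min\{T,j\}$ is at most $rK_j$. The claim now follows from \eqref{eq:eta} and parts (a) and (b) of Lemma~\ref{lem:stop}, applied at that stopping time.

Altogether, $\PP_x(T=j)\le\frac1{16r}+5\eta=\frac1{8r}$. Summing over $j$ gives $\PP_x(T<r)\le1/8$.

Finally, $\delta\le\Gamma_f(\ell_r/n_+)$, so each alternative $x'$ is $\kappa(\ell_r/n_+)$-close to $x$. Lemma~\ref{lem:stop}(c) with $K=rK_r$ gives
\[
\mathrm{TV}(\PP_x,\PP_{x'})\le1/8+\sqrt{2\eta}\le1/8+\sqrt{1/40}<1/3 .
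\]

\medskip\noindent\textbf{Step 6. Proof of \eqref{eq:tv} in Case 2.}
Here $\ell^{1/r}\le2$. Lemma~\ref{lem:rec}(ii) gives $\delta\le\delta_\infty(f,n')\le\Gamma_f(\ell_\infty/n')$. Put $\kappa=\kappa(\ell_\infty/n')$. By Lemma~\ref{lem:close}, $x(f)$ is $\kappa$-close to $x(s)$ and to both alternatives. By the triangle inequality, $x(s)$ is $4\kappa$-close to $x(f)$ and to both alternatives.

Put $K=2^{10}n\iota/\ell_\infty$, and let $T$ be the largest $j\le r$ with $\sum_{i\le j}I_i^{x(s)}\le K$. This is again a stopping time. Since $s(N(s)+1)\ge\ell_\infty/8$, Lemma~\ref{lem:share} gives $\PP_{x(s)}(T<r)\le1/16$. Since $n'\ge2^{26}(1+\epsilon)n$, we have $\kappa K\le48\cdot2^{-16}$. By Lemma~\ref{lem:stop}(c), the total variation distance from $\PP_{x(s)}$ to each of $\PP_{x(f)}$, $\PP_{x(f+\delta)}$ and $\PP_{x^*}$ is at most $1/16+\sqrt{8\kappa K}<1/6$. This proves \eqref{eq:tv}.

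\medskip\noindent\textbf{Step 7. From testing to estimation.}
Let $k$ be the target. Its frequency is $f$ under both $x(f)$ and $x^*$, and its mean is $0$ and $\delta/f$ respectively. The events $|\hat m_k|<\delta/(2f)$ and $|\hat m_k-\delta/f|<\delta/(2f)$ are disjoint. By \eqref{eq:tv}, the two failure probabilities sum to at least $2/3$, so one of them is at least $1/3$. It is an average over assignments, so it is at least $1/3$ for some fixed assignment. This proves (i). The same argument with $\hat f_k$ and the laws $x(f)$ and $x(f+\delta)$ proves (ii).

For (iii), take whichever of these last two laws has failure probability at least $1/3$. Under it, the target has expected squared frequency error at least $\delta^2/12$. Given the population, the coins and the transcript, the target is uniform among at least $M+1\ge L(f)/(48f)$ keys. So the expected total squared error is at least $L(f)\delta^2/(576f)$. Fixing an assignment completes the proof. \qed

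\section{Proof of Theorem~\ref{thm:mse}}\label{app:mse}
\begin{proof}
We use the fact that $\delta_r(f,n')=f$ whenever $f\le1/n'$.

\textbf{Upper bound.} Write $R=R_r(n_-)$. Let $t_0$ be the first of $1/4,1/8,\dots$ that is at most $1/n$. We split the keys into three groups and use \eqref{eq:tail} in each.

The keys with $f_k\le t_0$ contribute at most $\sum_{f_k\le t_0}f_k^2\le t_0L(t_0)\le R$.

For each power of two $t\in(t_0,1/4]$, at most $2L(t)/t$ keys have frequency in $(t/2,t]$. Each has error at most $\delta_r(t,n_-)$, so together they contribute at most $2R$. There are $O(\ln(2n))$ such $t$.

At most $4\ell$ keys have $f_k>1/4$. Since $\ell_r(f,n_-)=\ell$ for $f\ge1/4$, each has error at most $4\delta_r(1/4,n_-)$. They contribute at most $16R$.

If $\beta=1/(2dn)$, the failure event adds at most $d\beta\le1/n$ to the expectation. This is at most $4R$, because $R\ge4\delta_r(1/4,n_-)^2\ge1/(4n)$.

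\textbf{Lower bound.} For $f\le1/n_+$, the expression defining $R_r(n_+)$ equals $fL(f)$, which is nondecreasing. So the supremum may be restricted to $f\ge1/n_+$. For these $f$ we have $d\ge\ell/f$, and Theorem~\ref{thm:lower}(iii) applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
\begin{proof}
For $\epsilon\le1$, the number $\nu=1/(4\sinh^2(\epsilon/2))$ lies in $[1/(2\epsilon^2),1/\epsilon^2]$. Put $\theta=\tau^{\alpha_r/2}<1$, so that $n_r^*=\ell/(\epsilon^2\theta^2)$. Define $t_0=1$ and $t_j=\theta\,t_{j-1}^{\gamma/2}$. This sequence is decreasing, and $t_r=\tau$.

(i) Fix $\tau\le f\le1$, and put $c_j=\max\{f,t_j\}$. First we check that
\begin{equation}\label{eq:c}
\theta\,c_{j-1}^{\gamma/2}\le c_j .
\end{equation}
If $f\le t_{j-1}$, the left side equals $t_j$. Otherwise, as $\gamma\le2$, it equals $f\cdot\theta f^{\gamma/2-1}\le f\,t_j/t_{j-1}\le f$.

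We claim that $\ell_j=\ell_j(f,n_-)$ is at most $64\ell\,c_{j-1}^\gamma$ for $j\le r$. This is clear for $j=1$. If it holds for $j$, then $\ell_j/n_-\le\epsilon^2\theta^2c_{j-1}^\gamma/128$. Using $\nu+f\le2/\epsilon^2$ and \eqref{eq:c}, we obtain
\begin{equation}\label{eq:step}
\sqrt{(\nu+f)\ell_j/n_-}\le\theta\,c_{j-1}^{\gamma/2}/8\le c_j/8,\qquad \ell_j/n_-\le c_j/128 .
\end{equation}
Hence $\ell_{j+1}\le L(2c_j)\le64\ell\,c_j^\gamma$, where we used $\ell c_j^\gamma\ge\ell\tau^\gamma\ge1$. This proves the claim.

Since $c_r=f$, \eqref{eq:step} gives $\delta_r(f,n_-)\le f/8$. The bounds for individual keys now follow from Theorem~\ref{thm:upper}.

Now let $\gamma\le1/2$. For $f\ge\tau$ we have $L(f)\le2\ell f^\gamma$. Also $\theta^2\tau^\gamma\le\theta^2t_{r-1}^\gamma=\tau^2$, so \eqref{eq:step} gives
\[
\delta_r(f,n_-)^2\le\max\{\theta^2f^\gamma,\tau^2\}\le\tau^2(f/\tau)^\gamma .
\]
Therefore $L(f)\delta_r(f,n_-)^2/f\le2\ell\tau^{2-\gamma}f^{2\gamma-1}\le2\ell\tau^{1+\gamma}$. For $f\le\tau$, the same expression is at most $\tau L(\tau)\le2\ell\tau^{1+\gamma}$. So $R_r(n_-)\le2\ell\tau^{1+\gamma}$, and Theorem~\ref{thm:mse} applies.

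(ii) Now $\nu/n_+\ge\theta^2/\ell$. We claim that $\ell_j=\ell_j(\tau,n_+)$ is at least $\ell\,t_{j-1}^\gamma$. This holds for $j=1$. If it holds for $j$, then $\sqrt{\nu\ell_j/n_+}\ge\theta\,t_{j-1}^{\gamma/2}=t_j$, and so $\ell_{j+1}\ge L(t_j)\ge\ell\,t_j^\gamma$. In particular, $\sqrt{\nu\ell_r/n_+}\ge t_r=\tau$, so $\delta_r(\tau,n_+)=\tau$. Parts (i) and (iii) of Theorem~\ref{thm:lower}, with $f=\tau$, complete the proof.
\end{proof}

\end{document}
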